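\documentclass[a4paper,10pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{booktabs}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theor}{Theorem}
\DeclareMathOperator{\dft}{DFT}
\DeclareMathOperator{\gl}{GL}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\diag}{diag}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbf 1[#1]}
\newcommand{\mypar}[1]{\medskip\noindent{\bf #1.}}

\title{The Dynamic Range of Walsh-Hadamard Transform Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Serre and P\"uschel listed the algorithms that compute a Walsh-Hadamard transform on $2^n$ points with $n$ arrays of butterflies separated by linear permutations. We ask how large the values inside these algorithms become, the butterflies being orthogonal. Each fixed algorithm has an input on which some value exceeds all input and output entries by a factor of order $2^{n/4}$. We prove that, for each real input, a uniformly random algorithm stays with high probability, at all stages, within a factor $n^{1+o(1)}$ of an explicit lower bound that holds for the whole family. The exponent $1$ in this comparison is optimal. In particular, $(1+o(1))\log_2 n$ guard bits suffice in place of $n/4$. With $2\lceil\log_2n\rceil$ additional arrays, a random algorithm needs only $(1/2+o(1))\log_2n$ guard bits. The constant $1/2$ is optimal for linearly permuted algorithms with any number of arrays, even if the algorithm is chosen after seeing the input.
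\end{abstract}

\section{Introduction}
A fast \emph{Walsh-Hadamard transform} (WHT) passes its input through successive arrays of \emph{butterflies}. Serre and P\"uschel \cite{SP} determined all the ways of connecting the minimal number of arrays by \emph{linear permutations}. The resulting family is very large, and its members have the same operation count and the same output. They differ in the values they hold along the way. This matters in fixed-point arithmetic, where every register must be wide enough for its content. The classical remedies are to add bits or to rescale between stages \cite{Welch}.

We study whether the choice of the algorithm can prevent overflow. It turns out that a random member of the family is nearly optimal for any given input (Theorem~\ref{thm:main}), and that a few additional stages reduce the range further (Theorem~\ref{thm:extra}). Lower bounds are given in Theorem~\ref{thm:lower}.

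\subsection{Background and notation}
Throughout, $n\geq3$, $N=2^n$, and $\log$ is in base $2$. Signals are real vectors indexed by $\F^n$, with canonical basis $(e_i)$, and $\rms(x)=\|x\|_2/\sqrt N$. A subscript on $\E$ or $\Pr$ names the variable that is drawn, uniformly unless stated otherwise.

\mypar{Orthogonal WHT} The transform $F$ and the array of butterflies $A$ are
\[
F=2^{-n/2}\left((-1)^{i\cdot j}\right)_{i,j\in\F^n},\qquad
A=I_{2^{n-1}}\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
Both are orthogonal involutions, and we write $\hat x=Fx$. The array $A$ pairs the indices that differ by $1_b=(0,\dots,0,1)^\top$. One array changes $\|\cdot\|_\infty$ by a factor between $1/\sqrt2$ and $\sqrt2$.

\mypar{Algorithms} For $Q\in\gl_n(\F)$, the linear permutation $\pi(Q)$ sends $e_i$ to $e_{Qi}$. An \emph{algorithm with $m$ stages} is a sequence $P=(P_0,\dots,P_m)$ in $\gl_n(\F)$ such that
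\[
\pi(P_0)\,A\,\pi(P_1)\cdots A\,\pi(P_m)=F.
\]
These form the set $\mathcal P_m$, and we put $\mathcal P=\mathcal P_n$. After $k$ stages, the algorithm holds the vector
\[
x^{(k)}=M_kx,\qquad M_k=A\,\pi(P_{m-k+1})\cdots A\,\pi(P_m),\qquad M_0=I.
\]

\mypar{Enumeration} Let $C_n$ be the bit-matrix that maps $(i_1,\dots,i_n)$ to $(i_2,\dots,i_n,i_1)$. By \cite[Corollary~1]{SP}, $P\in\mathcal P$ if and only if there are $B\in\gl_n(\F)$ and matrices $\tilde Q_i=\diag(Q_i,1)$, with $Q_i\in\gl_{n-1}(\F)$, such that
\begin{equation}\label{eq:enum}
P_0=B\tilde Q_1,\qquad P_i=\tilde Q_i^{-1}C_n\tilde Q_{i+1}\quad(0<i<n),\qquad P_n=\tilde Q_n^{-1}C_nB^\top.
\end{equation}
The vectors $P_0\cdots P_i1_b=BC_n^i1_b$, $0\leq i<n$, are the columns of $B$. Hence $P$ determines $B$, and then the $Q_i$. In particular, $B$ is uniform when $P$ is uniform in $\mathcal P$.

\mypar{Growth factor} Any implementation has to store $x$ and $\hat x$. For $x\neq0$, we therefore set
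\[
\nu(x)=\max\{\|x\|_\infty,\|\hat x\|_\infty\},\qquad \rho(P,x)=\max_k\|x^{(k)}\|_\infty/\nu(x),
\]
and call $\log\rho(P,x)$ the number of \emph{guard bits}.

\mypar{Floor} For $0\leq k\leq n$, the \emph{floor} of $x$ at stage $k$ is
\[
\mu_k(x)=\max\left\{\rms(x),\ 2^{-k/2}\|x\|_\infty,\ 2^{-(n-k)/2}\|\hat x\|_\infty\right\}\leq\nu(x).
\]
If $P\in\mathcal P$, then $x^{(k)}$ has the same Euclidean norm as $x$, and it lies $k$ stages away from $x$ and $n-k$ stages away from $\hat x$. Thus
\begin{equation}\label{eq:floor}
\|x^{(k)}\|_\infty\geq\mu_k(x)\qquad\text{for every }P\in\mathcal P.
\end{equation}

\subsection{Problem statement}
Counting the stages from the nearer end shows that $\rho(P,x)\leq2^{\lfloor n/2\rfloor/2}$ for $P\in\mathcal P$. We will see that every algorithm attains this value on some input. Our goal is to find how small the intermediate values can be made, and how close to the floor, when the algorithm is drawn at random or is chosen for the input.

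\subsection{Range of a random algorithm}
For $0<\delta<1$, let
\[
K=2^{\kappa\sqrt{\log(n/\delta)}},
\]
where $\kappa$ is a sufficiently large absolute constant. Note that $K=n^{o(1)}$ when $1/\delta$ is polynomial in $n$. The following theorem is our main result. It is proved in Section~\ref{sec:main}.

\begin{theor}\label{thm:main}
Let $x\in\mathbb R^N$, and let $P$ be uniform in $\mathcal P$. With probability at least $1-\delta$,
\[
\mu_k(x)\leq\|x^{(k)}\|_\infty\leq Kn\,\mu_k(x)\qquad\text{for all }0\leq k\leq n.
\]
\end{theor}

By \eqref{eq:floor}, the random algorithm is then within a factor $Kn$ of the best member of $\mathcal P$ at each stage. It also satisfies $\rho(P,x)\leq Kn$.

\mypar{Cost} Only the matrix $B$ influences the magnitudes (Lemma~\ref{lem:zak}). It is therefore enough to run one fixed algorithm between the permutations $\pi(B^\top)$ and $\pi(B)$, with $B$ random. No arithmetic is added.

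\subsection{Algorithms with additional stages}
The growth factor can be reduced by entering and leaving the algorithm through a short random detour. The construction is given in Section~\ref{sec:extra}.

\begin{theor}\label{thm:extra}
Let $q=\lceil\log n\rceil$. There is an explicit distribution on $\mathcal P_{n+2q}$ such that, for every nonzero $x\in\mathbb R^N$, we have $\rho(P,x)\leq K\sqrt n$ with probability at least $1-\delta$.
\end{theor}

\subsection{Lower bounds}
The next theorem is proved in Section~\ref{sec:lower}.

\begin{theor}\label{thm:lower}\leavevmode
\begin{itemize}
\item[(a)] For every $m$ and $P\in\mathcal P_m$, there is an input $x$ with $\rho(P,x)\geq2^{\lfloor n/2\rfloor/2}$.
\item[(b)] For $n$ large enough, there are a nonzero input $x\in\{0,\pm1\}^N$ and a stage $d$ such that
\begin{align*}
\|x^{(d)}\|_\infty&\geq\frac{n}{4\log 2n}\,\mu_d(x)&&\text{for every }P\in\mathcal P,\\
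\rho(P,x)&\geq\frac14\sqrt{\frac n{\log2n}}&&\text{for every $m$ and every }P\in\mathcal P_m.
\end{align*}
\item[(c)] For integers $0\leq t\leq\min(k,n-k)$, there is a nonzero input $x$ such that a uniform $P\in\mathcal P$ satisfies $\|x^{(k)}\|_\infty\geq2^t\mu_k(x)$ with probability at least $2^{-t^2-2}$.
\end{itemize}
\end{theor}

Part (b) shows that the exponents of $n$ in Theorems~\ref{thm:main} and~\ref{thm:extra} are optimal. Part (c) shows that a factor of the form $2^{\Omega(\sqrt{\log(1/\delta)})}$ is unavoidable in Theorem~\ref{thm:main}.

Table~\ref{tab:bits} collects the consequences for guard bits. One gap remains: Theorem~\ref{thm:main} is sharp relative to the floor, but relative to $\nu(x)$ we only place the constant for exactly $n$ stages between $1/2$ and $1$. Our constants are not optimized, and the upper bounds are of asymptotic interest only.

\begin{table}[h]\centering
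\begin{tabular}{@{}llll@{}}
\toprule
Choice of the algorithm&Stages&Sufficient&Necessary\\
\midrule
fixed&$n$ or more&$\lfloor n/2\rfloor/2$&$\lfloor n/2\rfloor/2$\\
random, or chosen for $x$&$n$&$(1+o(1))\log n$&$(\frac12-o(1))\log n$\\
random, or chosen for $x$&$n+2\lceil\log n\rceil$ or more&$(\frac12+o(1))\log n$&$(\frac12-o(1))\log n$\\
\bottomrule
\end{tabular}
\caption{Guard bits for the worst input. Random algorithms fail with probability $1/\mathrm{poly}(n)$.}\label{tab:bits}
\end{table}

\subsection{Related problems}
\mypar{Linear hashing} The entries of $x^{(k)}$ are sums of $x$ over the cosets of a subspace, with signs given by the $2^k$ characters of this subspace. If $x$ is the indicator of a set, the largest entry is proportional to the maximum load of a linear hash function. For $2^\ell$ balls and as many bins, the expected maximum load was bounded by $2^{O(\sqrt\ell)}$ in \cite{MV} and by $O(\ell\log\ell)$ in \cite{ADMPT}. Jaber, Kumar and Zuckerman \cite{JKZ} obtained the optimal $O(\ell/\log\ell)$; see \cite{Bshouty} for refinements and \cite{DD,Lund} for two-sided bounds. We borrow from \cite{JKZ} the idea of an exponential potential that is at most squared, on average, by a random pairing.

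These results do not control cancellation in all characters at once. Taking absolute values loses a factor $2^{k/2}$ on a $\pm1$ signal. A union bound over the characters needs a failure probability $2^{-k}$ for each, and the example of Theorem~\ref{thm:lower}(c) shows that this costs $2^{\Omega(\sqrt n)}$ at the middle stage. The moment bound of Lemma~\ref{lem:moment} also stops at $2^{O(\sqrt n)}$. Our proof keeps the dimension of the subspace fixed, and lets a random walk act on cosets and characters together.

\mypar{Overflow and randomized transforms} Ailon \cite{Ailon} shows that certain speedups of the Fourier transform would force overflow or underflow on random inputs. Here the input is arbitrary and all stages are orthogonal. Random sign changes, as in \cite{AC}, flatten a signal, but they change the transform that is computed.

\mypar{Clifford group} The matrices $A$ and $\pi(Q)$ generate a finite group $\mathcal G$ inside the real Clifford group \cite{NRS}. Random elements of Clifford groups are commonly studied through their moments \cite{GNW}. The proof of Theorem~\ref{thm:extra} gives, as a by-product, the bound that holds for independent Gaussian entries.

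\begin{cor}\label{cor:clifford}
If $G$ is uniform in $\mathcal G$, then $\E\|Gx\|_\infty\leq\sqrt{2\ln 2N}\,\rms(x)$ for every $x\in\mathbb R^N$.
\end{cor}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
We first arrange the magnitudes at stage $k$ in a matrix that depends on a random subspace (Lemma~\ref{lem:zak}), and bound the energies of its rows and columns (Lemma~\ref{lem:load}). Replacing the subspace by a random neighbor mixes the entries four at a time without changing their distribution (Lemma~\ref{lem:walk}). This invariance yields a weak tail bound (Lemma~\ref{lem:moment}), which we then improve to an exponential one (Lemma~\ref{lem:exp}).

\mypar{Conventions} We fix an integer $p\geq13$, and set
\[
T=8^p,\qquad\psi(u)=e^u\,\ind{u>2}\quad(u\geq0).
\]
For a real function $f$ on a finite set with at least two elements, we will use
\begin{equation}\label{eq:distinct}
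\E_{a\neq a'}\,f(a)f(a')\leq(\E_af(a))^2.
\end{equation}
This holds because the omitted pairs $a=a'$ have average $\E f^2\geq(\E f)^2$.

\subsection{Intermediate values}
For a subspace $V\subseteq\F^n$ of dimension $k$, and for $a,b\in\F^n$, let
\begin{equation}\label{eq:zak}
z_V(a,b)=2^{-k/2}\sum_{v\in V}(-1)^{b\cdot v}x(a+v)=2^{-(n-k)/2}\sum_{\xi\in b+V^\perp}(-1)^{a\cdot\xi}\,\hat x(\xi).
\end{equation}
The second equality follows by substituting $x=F\hat x$. This is the finite Zak transform of $x$. Its magnitude $g_V=|z_V|$ depends only on the classes $a+V$ and $b+V^\perp$, so we view $g_V$ as a $2^{n-k}\times2^k$ matrix.

\begin{lem}\label{lem:zak}
Let $P$ be given by \eqref{eq:enum}, and let $V$ be spanned by the first $k$ columns of $B^{-\top}$. Up to order, the magnitudes of the entries of $x^{(k)}$ are the $N$ entries of $g_V$.
\end{lem}
\begin{proof}
The case $k=0$ is clear. Each $\pi(\tilde Q_i)=\pi(Q_i)\otimes I_2$ commutes with $A$, so that
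\[
M_k=\pi(\tilde Q_{n-k+1}^{-1})\,(A\,\pi(C_n))^k\,\pi(B^\top).
\]
The matrix $(A\,\pi(C_n))^k$ performs an orthogonal WHT on the first $k$ index bits, followed by $\pi(C_n^k)$. The entries of $x^{(k)}$ are therefore
\[
2^{-k/2}\sum_{u\in\F^k}(-1)^{j\cdot u}\,x\big(B^{-\top}(u,j')\big)=z_V\big(B^{-\top}(0,j'),\,B(j,0)\big),\qquad j\in\F^k,\ j'\in\F^{n-k}.
\]
The two arguments run through the classes modulo $V$ and modulo $V^\perp$, respectively.
\end{proof}

Parseval's identity, applied to the two sums in \eqref{eq:zak}, gives the row and column energies:
\[
\alpha_V(a):=\E_b\,g_V(a,b)^2=2^{-k}\sum_{i\in a+V}x(i)^2,\qquad
\beta_V(b):=\E_a\,g_V(a,b)^2=2^{k-n}\sum_{\xi\in b+V^\perp}\hat x(\xi)^2.
\]
If $\mu_k(x)\leq1$, the next lemma applies to $\alpha_V$, with $w=2^{-k}x^2$. It also applies to $\beta_V$, with $w=2^{k-n}\hat x^2$ and the subspace $V^\perp$ of dimension $n-k$.

\subsection{Row and column energies}
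The following is a weighted hashing estimate. It combines a count of independent tuples (compare the bound for one bucket in \cite{Bshouty}) with a truncated form of the potential of \cite{JKZ}.

\begin{lem}\label{lem:load}
Let $w:\F^n\to[0,1]$ have average at most $2^{-k}$. Let $V$ be a uniform subspace of dimension $k$, and $\ell_V(a)=\sum_{v\in V}w(a+v)$. Then
\[
\E_{V,a}\,\ell_V(a)^{p/2}\leq2^{p^2/2}\qquad\text{and}\qquad\E_V\min\big(1,\ \E_a\,\psi(\ell_V(a)/T)\big)\leq2^{-p^2}.
\]
\end{lem}
\begin{proof}
Take a uniform chain $V_0\subset\dots\subset V_k=V$ with $\dim V_i=i$, and write $\ell_i=\ell_{V_i}$. We weight a tuple of points by the product of their weights.

Suppose that $\ell_i(a)\geq t\geq2^{p-1}$. The affine hull of fewer than $p$ points has weight at most $2^{p-2}\leq t/2$. Choosing points one at a time, we see that the affinely independent $p$-tuples in $a+V_i$ have total weight at least $(t/2)^p$. On the other hand, a given affinely independent $p$-tuple lies in $a+V_i$ with probability at most $2^{(i-n)p}$. The expected total weight is thus at most $2^{(i-k)p}$, and
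\begin{equation}\label{eq:tail}
\Pr_{V_i,a}[\ell_i(a)\geq t]\leq(2^{1+i-k}/t)^p\qquad(t\geq2^{p-1}).
\end{equation}
With $i=k$ and $t_0=2^{p-1}$, integration gives $\E\,\ell_k^{p/2}\leq t_0^{p/2}+2^pt_0^{-p/2}\leq2^{p^2/2}$.

For the second claim, fix $i<k$ and define
\[
\theta_i=\min(1,\E_a\psi(\ell_i(a)/T)),\qquad\tau_i=\Pr_a[\ell_i(a)>T],\qquad h(a)=e^{\ell_i(a)/T}\,\ind{\ell_i(a)>T}.
\]
The average $\bar h$ of $h$ satisfies $\min(1,\bar h)\leq\theta_i+e^2\tau_i$. Given $V_i$, a uniform coset of $V_{i+1}$ is the union of a uniform pair of distinct cosets $a+V_i$ and $a'+V_i$. If its weight exceeds $2T$, then one of the two halves has weight above $T$. Hence
\[
\psi\big((\ell_i(a)+\ell_i(a'))/T\big)\leq e^2\big(h(a)+h(a')+h(a)h(a')\big).
\]
By \eqref{eq:distinct}, with $\theta_k$ defined in the same way,
\[
\E[\theta_{i+1}\mid V_i]\leq\min\big(1,e^2(2\bar h+\bar h^2)\big)\leq3e^2\min(1,\bar h)\leq23(\theta_i+8\tau_i).
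\]
Since $\theta_0=0$ and $p\geq13$, \eqref{eq:tail} gives
\[
\E\,\theta_k\leq8\sum_{i<k}(23/2^p)^{k-i}\,(2/T)^p\leq(2/T)^p\leq2^{-p^2}.\qedhere
\]
\end{proof}

\subsection{A random walk on subspaces}
Let $0<k<n$. Two subspaces of dimension $k$ are \emph{neighbors} if their intersection has dimension $k-1$. We denote by $V'$ a uniform neighbor of $V$. The relation is symmetric and regular, so $V'$ is uniform when $V$ is.

\begin{lem}\label{lem:walk}
Fix $V$, and let $g_{ij}=g_V(a_i,b_j)$, where $a_1,a_2,b_1,b_2$ are independent and uniform. For every nondecreasing function $\varphi\geq0$,
\[
\E_{V',a,b}\,\varphi(g_{V'}(a,b))\leq4\,\E\,\varphi\Big(\frac{g_{11}+g_{12}+g_{21}+g_{22}}2\Big).
\]
\end{lem}
\begin{proof}
Let $U=V\cap V'$, and pick $v\in V'\setminus V$ and $\eta\in V'^\perp\setminus V^\perp$. Then $V'=U\cup(U+v)$, and the linear form $\eta$ equals $0$ on $U$ and $1$ on $V\setminus U$. Consequently,
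\[
z_{V'}(a,b)=\frac{z_U(a,b)\pm z_U(a+v,b)}{\sqrt2},\qquad z_U(a,b)=\frac{z_V(a,b)+z_V(a,b+\eta)}{\sqrt2}.
\]
So $g_{V'}(a,b)$ is at most half the sum of $g_V$ over $\{a,a+v\}\times\{b,b+\eta\}$.

The nonzero class $v+V$ is equivalent to the space $W=V+V'$, and the nonzero class $\eta+V^\perp$ is equivalent to $U$. Every pair $U\subset V\subset W$ of dimensions $k-1$ and $k+1$ comes from exactly two neighbors $V'$. The two classes are therefore independent and uniform among nonzero classes. It follows that the four entries are distributed as the $g_{ij}$, conditioned on $a_1+a_2\notin V$ and $b_1+b_2\notin V^\perp$. This condition has probability at least $1/4$.
\end{proof}

\begin{lem}\label{lem:moment}
If $0<k<n$ and $\mu_k(x)\leq1$, then $\Pr_{V,a,b}[g_V(a,b)>T]\leq2^{-p^2}$.
\end{lem}
\begin{proof}
Let $\omega=\E_{V,a,b}\,g_V(a,b)^p$. Let $u_1\geq u_2$ be the two largest of the four $g_{ij}$. According to whether $u_2\leq u_1/6$ or not, half their sum is at most $\frac34u_1$ or at most $\frac92u_2$.

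We bound $u_1^p$ by $\sum g_{ij}^p$, and $u_2^p$ by the sum of $g_{ij}^{p-2}g_{i'j'}^2$ over the six pairs of distinct positions. In such a term, we average $g_{i'j'}^2$ over the variables that do not occur in $g_{ij}$. The result is $\alpha_V(a_i)$, $\beta_V(b_j)$ or $\rms(x)^2$. By H\"older's inequality and Lemma~\ref{lem:load}, the term has expectation at most $2^p\omega^{1-2/p}$. As $V'$ is uniform, Lemma~\ref{lem:walk} gives
\[
\omega\leq16\,(3/4)^p\,\omega+24\cdot9^p\,\omega^{1-2/p}.
\]
For $p\geq13$, the first coefficient is below $1/2$, whence $\omega^{2/p}\leq48\cdot9^p\leq16^p$. Thus $\omega\leq4^{p^2}$, and Markov's inequality concludes the proof.
\end{proof}

\subsection{An exponential tail}
For a scale $s>0$, we define the potential
\[
\Psi_s(V)=\E_{a,b}\,\psi(g_V(a,b)/s).
\]
One step of the walk creates a large entry only from one much larger entry, or from several large ones. Two entries in different rows and columns are independent. Two large entries in the same row or column are rare, because the energies are bounded. The potential therefore contracts when it is small, and we spend this contraction on lowering $s$.

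\begin{lem}\label{lem:exp}
There is an absolute constant $\kappa_0$ such that, if $0\leq k\leq n$ and $\mu_k(x)\leq1$, a uniform subspace $V$ of dimension $k$ satisfies
\[
\Pr_V[\Psi_T(V)>1]\leq\kappa_0\,n^2\,2^{-p^2}.
\]
\end{lem}
\begin{proof}
If $k=0$ or $k=n$, then $g_V\leq1$ and $\Psi_T=0$. We assume $0<k<n$, and put $\gamma=2^{-24}$, so that $T\geq2/\gamma$. Let
\[
\tau(V)=\Pr_{a,b}[g_V(a,b)>T],\qquad\Theta(V)=\E_a\psi(\alpha_V(a)/T)+\E_b\psi(\beta_V(b)/T).
\]
Lemmas~\ref{lem:load} and~\ref{lem:moment} give
\begin{equation}\label{eq:noise}
\E_V\min(1,\tau+\Theta)\leq3\cdot2^{-p^2}.
\end{equation}
Let $s\geq T$, $s'=(1+\frac1{2n})s$ and $\kappa_1=200/\gamma$. We claim that, for every $V$,
\begin{equation}\label{eq:drift}
\E_{V'}\min(\gamma,\Psi_s(V'))\leq\min(\gamma,\Psi_{s'}(V))+\kappa_1\min(1,\tau+\Theta).
\end{equation}
The right side is at least $\gamma$ unless $\Psi_{s'}(V)\leq\gamma$, $\tau\leq\gamma$ and $\tau+\Theta\leq1$, so we assume these three inequalities. We write $g=g_V$ and
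\[
h(a,b)=e^{g(a,b)/(2s)}\,\ind{g(a,b)>s},\qquad\sigma=\E_{a,b}\,h(a,b)^2.
\]

\emph{Change of scale.} An entry with $g>2s'$ satisfies $e^{g/s'}\leq N\Psi_{s'}(V)\leq N$. Hence $g/s'\leq n$, and $h^2\leq e^{1/2}\psi(g/s')$. An entry with $s<g\leq2s'$ satisfies $h^2\leq e^3$, and such entries have density at most $\tau$. Therefore
\begin{equation}\label{eq:sigma}
\sigma\leq2\Psi_{s'}(V)+e^3\tau\leq23\gamma<1.
\end{equation}

\emph{One step of the walk.} Let $h_{ij}=h(a_i,b_j)$. If $\sum g_{ij}>4s$, some $g_{ij}$ exceeds $s$. Each $g_{ij}\leq s$ contributes a factor at most $e^{1/2}$ to $\exp(\sum g_{ij}/(2s))$. So
\[
\psi\Big(\frac1{2s}\sum_{i,j}g_{ij}\Big)\leq e^2\Big(\prod_{i,j}(1+h_{ij})-1\Big).
\]
We expand the product and bound the expectations of the $15$ terms, using the Cauchy-Schwarz inequality.
\begin{itemize}
\item The four single factors have expectation $\E h\leq\sqrt{\tau\sigma}\leq\gamma\sigma+\tau/\gamma$.
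\item The terms $h_{11}h_{22}$ and $h_{12}h_{21}$ have expectation $(\E h)^2\leq\tau\sigma\leq\tau$.
\item As $h_{12}$ and $h_{21}$ are independent, $\E\,h_{11}h_{12}h_{21}\leq(\E h_{11}^2)^{1/2}(\E h_{12}^2h_{21}^2)^{1/2}=\sigma^{3/2}$. The other three triples are symmetric. In the same way, the product of all four factors has expectation at most $\sigma^2\leq\sigma^{3/2}$.
\item The terms $h_{1j}h_{2j}$ have expectation $\E_b(\E_ah)^2$. Fix $b$, and let $L=\sqrt{\beta_V(b)/\gamma}$. By Markov's inequality, $\Pr_a[g>L]\leq\gamma$. Separating the entries $g\leq L$ from the others, we get
\[
\E_ah\leq e^{L/(2s)}\,\ind{L>s}+\sqrt{\gamma\,\E_ah^2}.
\]
If $L>s$, then $1<L/s\leq L^2/T^2\leq\beta_V(b)/(2T)$, so that $e^{L/s}\leq\psi(\beta_V(b)/T)$. Hence
\[
\E_b(\E_ah)^2\leq2\,\E_b\psi(\beta_V(b)/T)+2\gamma\sigma.
\]
The terms $h_{i1}h_{i2}$ obey the same bound, with $\alpha_V$ in place of $\beta_V$.
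\end{itemize}
We add these bounds and apply Lemma~\ref{lem:walk}, noting that $4e^2<30$:
\[
\E_{V'}\Psi_s(V')\leq30\big(12\gamma\sigma+5\sigma^{3/2}+6\tau/\gamma+4\Theta\big).
\]
By \eqref{eq:sigma}, $30(12\gamma+5\sqrt\sigma)\leq1080\sqrt\gamma<1/2$. Using \eqref{eq:sigma} once more,
\[
\E_{V'}\Psi_s(V')\leq\sigma/2+180\,\tau/\gamma+120\,\Theta\leq\Psi_{s'}(V)+\kappa_1(\tau+\Theta).
\]
This proves \eqref{eq:drift}.

\emph{Descent through the scales.} Let $f(s)=\E_V\min(\gamma,\Psi_s(V))$. We average \eqref{eq:drift} over $V$. Since $V'$ is uniform as well, \eqref{eq:noise} yields
\[
f(s)\leq f\big((1+\tfrac1{2n})s\big)+3\kappa_12^{-p^2}\qquad(s\geq T).
\]
All entries of $g_V$ are at most $\|x\|_2\leq2^{n/2}$, so $f(s)=0$ for $s\geq2^{n/2}$. As $(1+\frac1{2n})^{n^2}\geq2^{n/2}$, we obtain $f(T)\leq3\kappa_1n^22^{-p^2}$ after $n^2$ iterations. Markov's inequality gives the lemma, with $\kappa_0=3\kappa_1/\gamma$.
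\end{proof}

\subsection{End of the proof}
The lower bound in Theorem~\ref{thm:main} is \eqref{eq:floor}. For the upper bound, let $p\geq13$ be the least integer with
\begin{equation}\label{eq:p}
(n+1)(\kappa_0n^2+n)\,2^{-p^2}\leq\delta.
\end{equation}
Then $p=O(\sqrt{\log(n/\delta)})$, so $16^p\leq K$ for a suitable $\kappa$.

Fix $k$, and scale $x\neq0$ so that $\mu_k(x)=1$. Since $B$ is uniform, so is the subspace $V$ of Lemma~\ref{lem:zak}. If $\Psi_T(V)\leq1$, every entry of $g_V$ satisfies $\psi(g_V/T)\leq N$, and therefore
\[
\|x^{(k)}\|_\infty\leq T\max(2,\ln N)\leq Kn.
\]
Lemma~\ref{lem:exp} and a union bound over $k$ complete the proof.\qed

\section{Proof of Theorem~\ref{thm:extra}}\label{sec:extra}
A step of the previous walk averages four entries that share rows and columns. An additional stage can instead pair each entry with a uniformly random one, which is more effective (Lemma~\ref{lem:pair}).

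\mypar{Pauli matrices} Let $X_ve_i=e_{i+v}$ and $Z_\eta e_i=(-1)^{\eta\cdot i}e_i$. The matrices $\pm X_vZ_\eta$ form a group $\mathcal S$ of signed permutations. Such a matrix is skew-symmetric exactly when $v\cdot\eta=1$. We have
\[
\pi(Q)X_v\pi(Q)^{-1}=X_{Qv},\qquad\pi(Q)Z_\eta\pi(Q)^{-1}=Z_{Q^{-\top}\eta},\qquad FX_vF=Z_v.
\]
Conjugation by $A=(X_{1_b}+Z_{1_b})/\sqrt2$ exchanges $X_{1_b}$ and $Z_{1_b}$, and fixes $X_v$ and $Z_v$ when the last bit of $v$ is $0$. Hence every $G\in\mathcal G$ satisfies $G\mathcal SG^\top=\mathcal S$.

\mypar{The algorithm} For $v\cdot\eta=1$, let
\[
R_{v,\eta}=(X_v+Z_\eta)/\sqrt2=\pi(Q)\,A\,\pi(Q)^{-1},
\]
where the columns of $Q$ are a basis of $\eta^\perp$ followed by $v$. This is a single stage. It is an involution, and $FR_{v,\eta}F=R_{\eta,v}$. We draw $q$ independent pairs $(v_t,\eta_t)$, uniformly subject to $v_t\cdot\eta_t=1$, and write $R_t=R_{v_t,\eta_t}$ and $R_t'=R_{\eta_t,v_t}$. Then
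\begin{equation}\label{eq:detour}
F=R_1'\cdots R_q'\;F\;R_q\cdots R_1.
\end{equation}
We implement the middle factor by an independent uniform $P\in\mathcal P$. After merging consecutive permutations, \eqref{eq:detour} is an element of $\mathcal P_{n+2q}$.

\mypar{Potential} For $\lambda>0$, let $\Phi_\lambda(y)=\E_i\cosh(\lambda y(i))$. We have
\begin{equation}\label{eq:max}
\lambda\|y\|_\infty\leq\ln2N+\ln\Phi_\lambda(y).
\end{equation}
The next lemma is a signed version of \cite[Lemma~3]{JKZ}.

\begin{lem}\label{lem:pair}
Let $G\in\mathcal G$ and $y\in\mathbb R^N$. If $(v,\eta)$ is uniform subject to $v\cdot\eta=1$, then
\[
\E\,\Phi_{\sqrt2\lambda}(GR_{v,\eta}y)\leq\Phi_\lambda(Gy)^2.
\]
\end{lem}
\begin{proof}
Put $z=Gy$ and $Y=GZ_\eta X_vG^\top$. Then
\[
GR_{v,\eta}y=(GZ_\eta G^\top)\,(z+Yz)/\sqrt2,
\]
and the first factor is a signed permutation. Conjugation by $G$ permutes the pairs $\pm S$ of skew-symmetric elements of $\mathcal S$. So $Y=\pm X_{v'}Z_{\eta'}$, where $(v',\eta')$ has the same distribution as $(v,\eta)$. In particular, $v'$ is uniform among the nonzero vectors.

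As $Y$ is skew-symmetric, the entries $i$ and $i+v'$ of $z+Yz$ are, up to signs and order, the sum and the difference of $z(i)$ and $z(i+v')$. The addition formula for $\cosh$ gives
\[
\Phi_{\sqrt2\lambda}(GR_{v,\eta}y)=\E_i\cosh(\lambda z(i))\cosh(\lambda z(i+v')).
\]
We average over $v'$ and apply \eqref{eq:distinct}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extra}]
Scale $x$ so that $\nu(x)=1$, and choose $p$ as in \eqref{eq:p}. The vectors that lie within $q$ stages of the input or of the output have entries at most $2^{q/2}\leq\sqrt{2n}$. Up to permutation, the others are $M_kR_q\cdots R_1x$, where $M_k$ belongs to the inner algorithm $P$. Fix $0\leq k\leq n$, and let
\[
\phi_t=\Phi_{2^{t/2}/T}(M_kR_t\cdots R_1x),\qquad0\leq t\leq q.
\]
Since $\mu_k(x)\leq1$, Lemmas~\ref{lem:zak} and~\ref{lem:exp} show that $\phi_0\leq\cosh2+\Psi_T(V)\leq5$, except with probability $\kappa_0n^22^{-p^2}$. By Lemma~\ref{lem:pair},
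\[
\E[\phi_{t+1}\mid P,R_1,\dots,R_t]\leq\phi_t^2.
\]
Hence, except with probability $q2^{-p^2}$, we have $\phi_{t+1}\leq2^{p^2}\phi_t^2$ for all $t<q$. Outside these two events, induction gives $2^{p^2}\phi_q\leq(5\cdot2^{p^2})^{2^q}$. Using \eqref{eq:max}, together with $n\leq2^q\leq2n$ and $\ln2N\leq n$, we obtain
\[
\|M_kR_q\cdots R_1x\|_\infty\leq T2^{-q/2}\big(n+2^q\ln(5\cdot2^{p^2})\big)\leq2p^2T\sqrt n\leq16^p\sqrt n\leq K\sqrt n.
\]
By \eqref{eq:p}, the failure probabilities for all $k$ add up to at most $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clifford}]
Let $\Lambda(\lambda)=\E_G\ln\Phi_\lambda(Gx)$. The product $GR_{v,\eta}$ is uniform in $\mathcal G$, so Lemma~\ref{lem:pair} and Jensen's inequality give $\Lambda(\sqrt2\lambda)\leq2\Lambda(\lambda)$. Therefore
\[
\Lambda(\lambda)\leq\lim_{t\to\infty}2^t\Lambda(2^{-t/2}\lambda)=\lambda^2\rms(x)^2/2.
\]
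For $x\neq0$, we conclude by \eqref{eq:max} with $\lambda=\sqrt{2\ln2N}/\rms(x)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
We need the shape of the matrices $M_k$ for any number of stages. It follows from the known form of stabilizer states \cite{DDM}; we include a proof for completeness.

\begin{lem}\label{lem:rows}
For $G\in\mathcal G$, there is an integer $d(G)$ such that each row of $G$ equals $\pm2^{-d(G)/2}$ on an affine subspace of dimension $d(G)$, and vanishes elsewhere. Every translate of a row is, up to sign, a row. For $P\in\mathcal P_m$, the sequence $d(M_0),\dots,d(M_m)$ takes all the values $0,\dots,n$.
\end{lem}
\begin{proof}
Let $y=G^\top e_0$. From $e_0e_0^\top=\frac1N\sum_\eta Z_\eta$, we get $yy^\top=\frac1N\sum_\eta G^\top Z_\eta G$. Each summand lies in $\mathcal S$, so it is diagonal or has zero diagonal. The diagonal summands form a group $D$ of matrices $\pm Z_\zeta$. Thus $y(i)^2=|D|/N$ if all elements of $D$ have entry $1$ at position $(i,i)$, and $y(i)=0$ otherwise. This condition on $i$ is a system of affine equations. As $\|y\|_2=1$, the row $y$ has the stated form.

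The other rows are $G^\top e_i=(G^\top X_iG)y$, which are translates of $y$ with some signs changed. Also, $X_aG^\top e_i=G^\top(GX_aG^\top)e_i$ is a row up to sign.

Finally, one stage changes the largest magnitude of an entry of $M_k$ by a factor between $1/\sqrt2$ and $\sqrt2$. So $d(M_k)$ changes by at most $1$, while $d(M_0)=0$ and $d(M_m)=n$.
\end{proof}

\mypar{Part (a)} Choose $k$ with $d(M_k)=d=\lfloor n/2\rfloor$, and let $x=2^{d/2}M_k^\top e_0$. This vector has $2^d$ entries $\pm1$ and is zero elsewhere. Hence $\|\hat x\|_\infty\leq2^{d-n/2}\leq1$ and $\nu(x)=1$, whereas $x^{(k)}=2^{d/2}e_0$.

\mypar{Part (b)} Let $d$ be the integer with
\[
\frac n{4\log2n}<2^d\leq\frac n{2\log2n}.
\]
We draw the entries of $x$ independently, equal to $1$ and to $-1$ with probability $1/(2n)$ each, and to $0$ otherwise. For large $n$, the following three properties hold together with positive probability.
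\begin{itemize}
\item \emph{For every subspace $V$ of dimension $d$ and every $\varepsilon:V\to\{\pm1\}$, there is an $a$ with $x(a+v)=\varepsilon(v)$ for all $v\in V$.} Take one $a$ in each of the $2^{n-d}$ cosets of $V$. These trials are independent, and each succeeds with probability $(2n)^{-2^d}\geq2^{-n/2}$. There are at most $2^{n^2+n}$ pairs $(V,\varepsilon)$, so the property fails with probability at most $2^{n^2+n}\exp(-2^{n/2-d})=o(1)$.
\item \emph{$\|\hat x\|_\infty\leq2$.} Since $\cosh u-1\leq u^2$ for $|u|\leq1$, we have
\[
\E\,e^{\pm n\hat x(\xi)}=\Big(1+\frac{\cosh(n/\sqrt N)-1}n\Big)^N\leq e^n.
\]
The property thus fails with probability at most $2Ne^{-n}=o(1)$.
\item \emph{$\rms(x)^2\leq2/n$.} By Markov's inequality, this fails with probability at most $1/2$.
\end{itemize}
Such an $x$ has $\nu(x)\leq2$ and $\mu_d(x)=2^{-d/2}$. Let $P\in\mathcal P_m$, and choose $k$ with $d(M_k)=d$. By Lemma~\ref{lem:rows} and the first property, $x$ agrees with the signs of some row of $M_k$ on the support of this row, up to a global sign. Hence $\|x^{(k)}\|_\infty\geq2^{d/2}$, which gives the bound on $\rho(P,x)$. If $m=n$, then necessarily $k=d$, and $2^{d/2}=2^d\mu_d(x)$ gives the other bound.

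\mypar{Part (c)} We use a subspace as input, which is a standard bad case for linear hashing. Let $x$ equal $2^{k/2}$ on a subspace $S$ of dimension $n-k$, and $0$ elsewhere. Then $\mu_k(x)=1$ and $z_V(0,0)=|V\cap S|$. The Gaussian binomial coefficients satisfy $2^{i(j-i)}\leq\binom ji_2\leq4\cdot2^{i(j-i)}$, so that
\[
\Pr_V[\dim(V\cap S)=t]=2^{(k-t)(n-k-t)}\binom{n-k}t_2\binom kt_2\Big/\binom nk_2\geq2^{-t^2-2}.
\]
Lemma~\ref{lem:zak} concludes the proof.\qed

\section{Conclusion}
Linearly permuted WHT algorithms all have the same worst-case growth when they use $n$ stages, but they attain it on different inputs. A random choice therefore lowers the growth factor from exponential to polynomial in $n$, at no arithmetic cost. It remains open whether $n$ stages already achieve a growth factor $n^{1/2+o(1)}$, and whether the factor $Kn$ in Theorem~\ref{thm:main} can be replaced by $O(n/\log n)$ for constant $\delta$.

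\end{document}
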